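# Label Leakage from the Protective Noise in Two-party Split Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marvell protects labels in split learning by adding noise along the difference between the mean gradients of the two classes. It estimates this direction from the batch it is protecting. We ask what the noise then reveals about that batch. In the Gaussian model for which Marvell was designed, it can reveal every label, and stronger noise makes this easier. Our attack uses only the top and bottom singular vectors of the returned gradient matrix. For batch size $B$, positive fraction $p$, noise level $s$ and equal class variances, it recovers all labels once the cut layer dimension exceeds $(8+o(1))\,p^2(1-p)^2B\log B/s$. This constant is optimal when Marvell's scalar parameters are fixed at their limits. We also compute the attack's limiting leak AUC and find the threshold for near-complete recovery at narrow cut layers. Finally, we give an unbiased repair with asymptotically the same noise power. In the Gaussian model, it delivers the intended protection against every attack on the batch, at every batch size and dimension.

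## 1 Introduction

In two-party split learning, one party holds the features and the lower layers of a network. The other holds the upper layers and sensitive labels, such as purchases or diagnoses. At each step the label party returns one cut layer gradient per example. Li et al. [1] showed that these gradients expose the labels, and measured the exposure by the *leak AUC* of a scoring function. Their defense, Marvell, chooses Gaussian noise to minimize an upper bound on the leak AUC under a power constraint.

That bound concerns one gradient at a time and treats the class means as known. The algorithm, however, estimates the means from the current batch, and the adversary receives the whole batch. Each example's noise therefore depends on all the labels. **What does the noise itself reveal?** We answer this question as follows.

1. We identify a new source of leakage: Marvell moves the label vector to the *bottom* of the spectrum of the gradient matrix. This happens even when the unprotected gradients are independent of the labels (Section 3.3).
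2. We compute the leak AUC of the resulting attack and bound that of all attacks. We also find sharp thresholds for exact and near-complete recovery. Both thresholds *decrease* as the noise grows (Section 3.4).
3. We repair Marvell, with a finite-sample guarantee and no asymptotic increase in noise power (Section 4).

These results are consistent with the theorems of [1]. They show that those theorems do not carry over to the batch that the algorithm actually sends.

## 2 Related Work

**Label inference and protection.** Attacks since [1] use surrogate models [2], similarities between gradients or embeddings [3], or the spectrum of the forward embeddings [4]. They exploit label information that is present before any protection, and they are evaluated mainly by experiment. Yang et al. [5] obtain differential privacy by perturbing each example along the difference of its two possible gradients. Their noise uses no batch statistics, so our attack does not apply to it. We know of no earlier analysis of Marvell's joint output distribution.

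**Leakage through fitted transformations.** It is well known in differential privacy that data-dependent noise can leak [6]. The closest work is by Johansson [7], on removing a concept from a dataset by projection. He proves that after the empirical class-mean difference is projected out, a leave-one-out nearest-centroid classifier never has positive margin. He also recovers labels experimentally, even from initially uninformative data, and leaves the role of dimension versus sample size open. We find a related effect for unbiased random noise, and determine its dependence on dimension, batch size and noise level.

**Spiked matrices.** We use the eigenvector limit for negatively spiked Wishart matrices from [8]. Perry et al. [9] showed that exhaustive search can beat spectral methods for negative spikes, and Theorem 3(a) uses that idea. Proving that exact recovery fails by swapping two labels is standard in community detection [10].

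## 3 Label Leakage from a Protected Batch

### 3.1 Marvell on a Batch

**Problem setup.** Fix $p\in(0,1/2)$ and let $q=1-p$. The label vector $y\in\{0,1\}^B$ is uniform among vectors with $n_1=pB$ ones and $n_0=qB$ zeros. The rows of $G\in\mathbb R^{B\times d}$ are the clean gradients. Let $\bar g_0,\bar g_1$ be their class averages and $\Delta=\bar g_1-\bar g_0$. Put
$$H=I-\mathbf 1\mathbf 1^\top/B,\qquad c=(y-p\mathbf 1)/\sqrt{Bpq}.$$
Let $V_i$ be the space of zero-sum vectors supported on class $i$, with orthogonal projection $\Pi_i$. Then $\Pi:=\Pi_0+\Pi_1=H-cc^\top$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

**The algorithm.** Marvell [1, Algorithm 1] returns
$$\tilde G=G+\xi\Delta^\top+E.$$
Given $(G,y)$, the entries $\xi_j\sim\mathcal N(0,\hat s_{y_j})$ and the rows $E_j\sim\mathcal N(0,\lambda_{y_j}I_d)$ are independent. To specify the variances, let
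$$\hat v_i=\frac{\|\Pi_iG\|_F^2}{n_id},\qquad w_i=\hat v_i+\lambda_i,\qquad F(a_0,a_1)=\frac{a_0+1}{a_1}+\frac{a_1+1}{a_0}.$$
The four numbers $\hat s_i,\lambda_i\ge0$ minimize
$$(d-1)\Big(\frac{w_0}{w_1}+\frac{w_1}{w_0}\Big)+F\Big(\hat s_0+\frac{w_0}{|\Delta|^2},\ \hat s_1+\frac{w_1}{|\Delta|^2}\Big)\tag{1}$$
subject to $(p\hat s_1+q\hat s_0)|\Delta|^2+d(p\lambda_1+q\lambda_0)\le s|\Delta|^2$. Here $s$ is the noise level. This is the program of [1, Theorem 2] after a linear change of variables.

### 3.2 Threat Model and Privacy Quantification

**Gradient model.** As in the derivation of Marvell, the rows of $G$ are independent with laws $\mathcal N(m_{y_j},v_{y_j}I_d)$. We fix $v_0,v_1,\rho>0$ and draw $m_0,m_1$ independently from $\mathcal N(0,\frac\rho2I_d)$. Thus $|m_1-m_0|^2\approx\rho d$ is comparable to the total variance of a gradient.

Let $\sigma^2=\max(v_0,v_1)$. The noise level left after equalizing the class variances is
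$$\bar s=s-(\sigma^2-pv_1-qv_0)/\rho,$$
which we assume is positive. Let $(s_0,s_1)$ minimize $F$ over positive pairs with $ps_1+qs_0=\bar s$. Lemma 1 shows that $\hat s_i\to s_i$ and $\lambda_i\to\sigma^2-v_i$.

*Frozen Marvell* uses these four limits but still takes $\Delta$ from the batch. Our attack theorems hold for both versions. Our impossibility results are proved for the frozen version.

**Adversary.** The adversary is honest but curious. It sees $\tilde G$ and knows the scalars $p,v_0,v_1,\rho,s$. It does not know the means or the label party's network, and has no side information about individual examples. It may use the whole batch to score each example. Its *batch leak AUC* is the probability that a random positive outscores a random negative, with ties counted as one half.

**Benchmark.** Let $\mathcal A(\kappa)$ be the best AUC for predicting a bit $Y$ from
$$\big(Y+\sqrt{s_Y}\,Z,\ \ \sqrt\kappa\,Y+Z'\big),\tag{2}$$
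where $Z,Z'$ are independent standard normals. If frozen Marvell used $m_1-m_0$ in place of $\Delta$, row $j$ would be a randomized function of $y_j+\xi_j$. The batch leak AUC would then be at most $\mathcal A(0)$, which is thus the intended protection. We have
$$\mathcal A(0)\le\frac12+\frac1{2\sqrt{\bar s}},\qquad \mathcal A(\kappa)\ge\Phi\big(\sqrt{\kappa/2}\big),$$
where $\Phi$ is the normal distribution function. The first bound follows from [1, Theorem 1], because the symmetrized KL divergence is $F(s_0,s_1)/2-1\le1/\bar s$. The second comes from scoring by the second coordinate of (2).

### 3.3 A Spectral Attack

Center the returned gradients to get $X=H\tilde G$. Since $cc^\top G=(y-p\mathbf 1)\Delta^\top$,
$$X=R+z\gamma^\top,\qquad R=\Pi G+HE,\quad z=c+\frac{H\xi}{\sqrt{Bpq}},\quad\gamma=\sqrt{Bpq}\,\Delta.\tag{3}$$

- **Observation 1.** The within-class residuals satisfy $c^\top\Pi G=0$. They have no variance in the direction of the label vector.
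- **Observation 2.** Without noise, $z=c$, and the term $z\gamma^\top$ supplies the missing variance. The noise turns $z$ away from $c$ and uncovers the deficit. The stronger the noise, the more it uncovers.

The following statement needs no distributional assumption. Let $P_\gamma$ project onto $\gamma^\perp\subset\mathbb R^d$. Let $e$ and $a$ be unit vectors in $\mathbf 1^\perp$ that respectively maximize and minimize $x\mapsto|X^\top x|$.

**Proposition 1.** *Let $\sigma_+=\|\Pi R\|$, and let $\sigma_-$ be the minimum of $|P_\gamma R^\top x|$ over unit vectors $x\in V_0\oplus V_1$. If $z\ne0$ and $\sigma_->0$, then*
$$\sqrt{1-(a\cdot c)^2}\ \le\ \frac{\sigma_+}{\sigma_-}\,\frac{|z\cdot c|}{|z|}+\frac{2|E^\top c|}{\sigma_-}.$$

Here $a\cdot c$ is the sample correlation between $a$ and the labels. One consequence is that Marvell can create leakage where there was none.

**Corollary 1.** *Suppose that both classes have the same gradient law $\mathcal N(m,\sigma^2I_d)$, so that $G$ is independent of $y$. Apply Marvell with $s>1/8$. If $B\to\infty$ and $d/B\to\infty$, then*
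$$(a\cdot c)^2\ge1-\frac{pq}{pq+s-1/8}-o_P(1).$$

For $p=0.1$ and $s=4$, the absolute correlation exceeds $0.98$.

**The attack.** Return to the model of Section 3.2 and define
$$\beta=\frac{qv_1+pv_0}{\sigma^2},\quad r=\frac{\bar s}{\bar s+pq},\quad b=\beta r,\quad\alpha_c=\frac1{b^2},\quad J=\frac{\beta^2r}{pq(1-b)}.$$
As $s$ grows, $J$ increases and $\alpha_c$ decreases. For equal variances,
$$J=s/(pq)^2,\qquad\alpha_c=(1+pq/s)^2.$$

Suppose $d/B\to\alpha>\alpha_c$. Put $\omega^2=(\alpha b^2-1)/(\alpha b^2-b)$, with $\omega=1$ if $\alpha=\infty$. Orient $e$ and $a$ to correlate positively with $c$; Appendix A.4 shows how to do this without the labels. The attack computes
$$\hat t=p\mathbf 1+\sqrt{\frac{Bpq}{1-r}}\;e,\qquad \hat y=p\mathbf 1+\sqrt{Bpq}\Big(\sqrt{1-r}\;e+\frac{\sqrt r}{\omega}\,a\Big).\tag{4}$$
For finite $\alpha$, it scores example $j$ by the log-likelihood ratio of (2) at $(\hat t_j,\sqrt\kappa\,\hat y_j)$, where $\kappa=J(\alpha-\alpha_c)$. When $\alpha\le\alpha_c$, it uses $\hat t_j$ alone.

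### 3.4 How Much Is Leaked

All limits below are taken as $B\to\infty$ with the scalars fixed. Proofs are in the Appendix.

**Theorem 1 (leak AUC).** *Let $d/B\to\alpha\in(0,\infty)$.*

*(a) The batch leak AUC of the spectral attack on Marvell converges to $\mathcal A\big(J(\alpha-\alpha_c)_+\big)$.*

*(b) Every attack on frozen Marvell has batch leak AUC at most $\mathcal A(J\alpha)+o(1)$.*

The batch thus gives the adversary a second, independent look at each label. For equal variances and any $\alpha>1$, letting $s\to\infty$ sends the intended leak AUC to $1/2$ and the actual one to $1$. Part (b) also identifies a safe regime: the intended protection is nearly achieved when $J\alpha$ is small.

**Theorem 2 (exact recovery).** *Fix $\varepsilon\in(0,1)$.*

*(a) If $d\ge(8+\varepsilon)B\log B/J$, then rounding $\hat y$ recovers all labels from Marvell's output with probability tending to one.*

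*(b) If $d\le(8-\varepsilon)B\log B/J$, then every attack on frozen Marvell recovers all labels with probability tending to zero.*

For equal variances, doubling the noise power halves the dimension at which every label is exposed.

The bottom singular vector is useful only when $d>B$. An adversary with unlimited computation can succeed on much narrower cut layers. Write $\mathrm{Ent}(p)=-p\log p-q\log q$.

**Theorem 3 (narrow cut layers).** *Let $v_0=v_1$, $d/B\to\alpha\in(0,\infty)$ and $\varepsilon\in(0,1)$.*

*(a) For every $\eta>0$ and all sufficiently large $s$: if $\alpha\ge(2+\varepsilon)\mathrm{Ent}(p)/\log s$, then some attack on Marvell mislabels at most $\eta B$ examples, with probability tending to one.*

*(b) For some $\eta>0$ and all sufficiently large $s$: if $\alpha\le(2-\varepsilon)\mathrm{Ent}(p)/\log s$, then every attack on frozen Marvell mislabels more than $\eta B$ examples, with probability tending to one.*

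With equal variances, therefore, no fixed ratio $d/B$ stays safe as the noise grows.

## 4 A Protection Method for the Whole Batch

Observation 1 suggests restoring the variance that the residuals lack. The following method, which we call `backfill`, does this without knowing the true means or variances.

**Noise structure.** The hyperparameters are $s_0,s_1$. Independently draw $\xi_j\sim\mathcal N(0,s_{y_j})$, a $B\times d$ standard Gaussian matrix $N$, and chi variables $\chi_i$ with $(n_i-1)d$ degrees of freedom. Set
$$\nu_i=\|\Pi_iG\|_F/\mathbb E\chi_i,\qquad\hat\sigma=\max(\nu_0,\nu_1),$$
and return
$$\tilde G=\mathbf 1\bar g_0^\top+(y+\xi)\Delta^\top+\sum_{i=0}^1\Big(\frac{\chi_i}{\mathbb E\chi_i}\Pi_iG+\sqrt{\hat\sigma^2-\nu_i^2}\;\Pi_iN\Big)+\hat\sigma(I-\Pi)N.\tag{5}$$
The last term is the essential change. It adds one *shared* Gaussian vector to all the examples of each class. The chi variables make the guarantee exact despite the estimated variances. The running time is $O(Bd)$.

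**Theorem 4.** *Let $n_0,n_1\ge2$ and $d\ge1$.*

*(a) `backfill` is unbiased: $\mathbb E[\tilde G\mid G,y]=G$.*

*(b) Suppose the rows of $G$ are independent with laws $\mathcal N(m_{y_j},v_{y_j}I_d)$. Then $\tilde G$ is conditionally independent of $y$ given $y+\xi$ and $n_1$. Every attack has batch leak AUC at most $\mathcal A(0)$, even if it knows the true means and variances.*

*(c) In the model of Section 3.2, with $(s_0,s_1)$ as defined there, $B^{-1}\mathbb E\|\tilde G-G\|_F^2=(1+o(1))\,s\,\mathbb E|\Delta|^2$ as $B\to\infty$. This is Marvell's noise power.*

## 5 Numerical Illustration

We evaluate our limiting formulas at $p=0.1$, $\bar s=4$ and $d/B=1.5$. These are values in the Gaussian model; we have not run training experiments.

| $v_0/v_1$ | $\alpha_c$ | $J$ | Spectral attack on Marvell | Any attack on `backfill` |
|---|---|---|---|---|
| $1$ | 1.05 | 494 | AUC $>0.9999$ | AUC $\le0.75$ |
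| $1/2$ | 1.16 | 138 | AUC $>0.9999$ | AUC $\le0.75$ |
| $\to0$ | 1.29 | 73 | AUC $>0.997$ | AUC $\le0.75$ |

For comparison, the ISIC experiment of [1] has $p=0.1$ and $d/B=12.5$, far above these values of $\alpha_c$. The Criteo and Avazu experiments have $d<B$.

## 6 Conclusion

Estimating the noise direction from the protected batch can reverse Marvell's privacy-utility tradeoff: more noise then gives less privacy. We have quantified this effect in Marvell's own Gaussian model and removed it at asymptotically no cost.

**Open questions and future work.** Theorem 1 leaves a gap between $J(\alpha-\alpha_c)_+$ and $J\alpha$, and our impossibility results do not cover the fluctuations of Marvell's four scalar parameters. Real gradients are anisotropic. Proposition 1 still applies to them, but the strength of the attack needs to be measured, and Theorem 4(b) relies on the Gaussian model. We have also not addressed leakage through forward embeddings or across training steps.

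## A Appendix

We rescale so that $\sigma=1$. We use the Davis–Kahan theorem and two standard Gaussian facts. First, a Gaussian sample mean is independent of the residuals. Second, an $n\times m$ standard Gaussian matrix has norm $O_P(\sqrt n+\sqrt m)$, and for $n\le m$ its singular values are $\sqrt m+O_P(\sqrt n)$.

### A.1 Marvell's parameters

**Lemma 1.** *For $d\ge2$, a minimizer of (1) exhausts the budget and satisfies $\lambda_i\le(\hat v_{1-i}-\hat v_i)_+$. In the model of Section 3.2, if $\liminf d/B>0$, then*
$$\lambda_i=1-v_i+O_P(B^{-1/2}),\qquad\hat s_i=s_i+O_P(B^{-1/4}).$$

*Proof.* Multiplying both arguments of $F$ by a factor above one decreases $F$, so the budget is exhausted.

If both $\lambda_i$ were positive, we could shrink $w_0,w_1$ by a common factor and raise the $\hat s_i$ to keep the arguments of $F$ fixed. This preserves (1) and frees budget, a contradiction. If $\lambda_i>0$ and $w_i>w_{1-i}$, lowering $w_i$ alone in the same way improves (1). These two facts give the bound on $\lambda_i$.

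In the model, $\hat v_i=v_i+O_P(1/B)$ and $|\Delta|^2=\rho d(1+O_P(B^{-1/2}))$. Consider the point that sets $w_0=w_1=\max_i\hat v_i$ and spends the remaining budget on a multiple of $(s_0,s_1)$. It is feasible with probability tending to one, and its objective is
$$2(d-1)+F(s_0,s_1)+O_P(B^{-1/2}).$$
Since $F>0$, the minimizer has $w_0/w_1=1+O_P(d^{-1/2})$. Together with $\min_i\lambda_i=0$, this gives the estimate for $\lambda_i$. The budget identity then gives $p\hat s_1+q\hat s_0=\bar s+O_P(B^{-1/2})$.

The first term of (1) is at least $2(d-1)$, so the second is at most $F(s_0,s_1)+O_P(B^{-1/2})$. Rescale its arguments by a factor $1+O_P(B^{-1/2})$ onto the segment $pa_1+qa_0=\bar s$. On this segment,
$$F=\frac{1+\bar s/q}{a_1}+\frac{1+\bar s/p}{a_0}-\frac pq-\frac qp,$$
which is strongly convex. This gives the estimate for $\hat s_i$. ∎

### A.2 Proof of Proposition 1 and Corollary 1

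Take a plane in $\mathbf 1^\perp$ containing $c$ and $z$, and a unit vector $k$ in it orthogonal to $z$. Then $|\Pi k|=|z\cdot c|/|z|$. Since $R^\top c=E^\top c$,
$$|X^\top a|\le|X^\top k|=|R^\top k|\le\sigma_+|z\cdot c|/|z|+|E^\top c|.$$
On the other hand,
$$|X^\top a|\ge|P_\gamma R^\top a|\ge\sigma_-|\Pi a|-|E^\top c|.$$
As $|\Pi a|^2=1-(a\cdot c)^2$, the proposition follows.

In the setting of the corollary, $\hat v_i=1-1/n_i+o_P(1/B)$ and $|\Delta|^2=(1+o_P(1))d/(Bpq)$. By the first part of Lemma 1, $\lambda_0=0$ with probability tending to one, and $\lambda_1\le(q-p+o_P(1))/(Bpq)$. Hence $\|E\|=o_P(\sqrt d)$ and
$$\hat s:=p\hat s_1+q\hat s_0\ge s-p(q-p)-o_P(1)\ge s-\tfrac18-o_P(1).$$
Given $y$ and $\gamma$, the matrix $\Pi GP_\gamma$ is a $(B-2)\times(d-1)$ standard Gaussian matrix in suitable bases. So $\sigma_\pm=(1+o_P(1))\sqrt d$. Finally, the $\hat s_i$ are bounded, so $z\cdot c=1+o_P(1)$ and $|z|^2=1+\hat s/(pq)+o_P(1)$. Now apply the proposition. ∎

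### A.3 Removing the top singular vector

Couple Marvell and frozen Marvell by using the same standard Gaussians, and mark frozen quantities with $\circ$. Define
$$M=XX^\top/d,\qquad Q=H-ee^\top,$$
$$e^\circ=z^\circ/|z^\circ|,\qquad Q^\circ=H-e^\circ e^{\circ\top},\qquad S^\circ=Q^\circ R^\circ P_\gamma R^{\circ\top}Q^\circ/d.$$

**Lemma 2.** *Let $\liminf d/B>0$, and orient $e$ so that $e\cdot c\ge0$. Then*
$$|e-e^\circ|+\|QMQ-S^\circ\|=O_P(B^{-1/4}),\qquad e^\circ\cdot c=\sqrt{1-r}+O_P(B^{-1/2}).$$
*Given $(y,\xi^\circ,\gamma)$, the matrix $dS^\circ$ is Wishart with $d-1$ degrees of freedom and covariance $Q^\circ-\beta Q^\circ cc^\top Q^\circ$.*

*Proof.* Let $D=\operatorname{diag}(v_{y_j})$. Given $y$, the matrix $R^\circ$ is independent of $(\xi^\circ,\gamma)$. Its columns are independent centered Gaussians with covariance
$$\Pi D\Pi+H(I-D)H=H-(c^\top Dc)\,cc^\top=H-\beta cc^\top,$$
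where we used $\Pi Dc=0$. This proves the Wishart claim. Also $z^\circ\cdot c=1+O_P(B^{-1/2})$ and $|z^\circ|^2=1+\bar s/(pq)+O_P(B^{-1/2})$, which gives $e^\circ\cdot c$.

Put $z'=z+R\gamma/|\gamma|^2$ and $e'=z'/|z'|$. By (3),
$$M=S+\theta e'e'^\top,\qquad S=RP_\gamma R^\top/d,\qquad\theta=|\gamma|^2|z'|^2/d.$$
Here $\|S\|=O_P(1)$, $|z'-z|=O_P(B^{-1/2})$, and $\theta/B$ has a positive limit in probability.

The top eigenvalue of $M$ is at least $\theta$, so $(e\cdot e')^2\ge1-\|S\|/\theta$. The identity $QMe=0$ reads $\theta(e\cdot e')Qe'=-QSe$. Hence $|Qe'|=O_P(1/B)$ and $QMQ=QSQ+O_P(1/B)$.

Lemma 1 gives $|z-z^\circ|+\|R-R^\circ\|/\sqrt d=O_P(B^{-1/4})$. Substituting the frozen quantities completes the proof. ∎

### A.4 Proof of Theorems 1(a) and 2(a)

We use the following result [8, Section 3.2].

> Take the sample covariance of $m$ independent $\mathcal N(0,I_n-bkk^\top)$ vectors, where $|k|=1$, $0<b<1$ and $m/n\to\alpha\in(b^{-2},\infty)$. Its smallest eigenvalue tends to $(1-b)(1-1/(\alpha b))$. The next tends to the strictly larger value $(1-\alpha^{-1/2})^2$. The squared inner product of the bottom unit eigenvector with $k$ tends to $(\alpha b^2-1)/(\alpha b^2-b)$.

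**Leak AUC.** Lemma 2 gives $|\hat t-y-\xi^\circ|=o_P(\sqrt B)$.

Suppose $\alpha>\alpha_c$. Let $k=Q^\circ c/|Q^\circ c|$, so that $c=\sqrt{1-r}\,e^\circ+\sqrt r\,k+O_P(B^{-1/2})$. The spike in Lemma 2 has strength $b_B=\beta|Q^\circ c|^2\to b$. Replacing $b_B$ by $b$ changes $S^\circ$ by $o_P(1)$ in norm, so the cited result applies. The bottom eigenvector of $S^\circ$ on the range of $Q^\circ$ is therefore
$$a^\circ=\omega_Bk+\sqrt{1-\omega_B^2}\;u,\qquad\omega_B\to\omega.$$
By rotational invariance, given $(y,\xi^\circ)$, the vector $u$ is uniform on the unit sphere of $\{\mathbf 1,c,z^\circ\}^\perp$. We may thus write $|\sqrt B\,u-\zeta|=O_P(1)$, where $\zeta\sim\mathcal N(0,I_B)$ is independent of $(y,\xi^\circ)$.

Apply Davis–Kahan to $QMQ+2(I-Q)$ and $S^\circ+2(I-Q^\circ)$. This gives $|a-a^\circ|=O_P(B^{-1/4})$. Moreover,
$$pqr\,\frac{1-\omega^2}{\omega^2}=\frac{pqr(1-b)}{\alpha b^2-1}=\frac1{J(\alpha-\alpha_c)}=\frac1\kappa.$$
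Substituting in (4) gives $|\hat y-y-\zeta/\sqrt\kappa|=o_P(\sqrt B)$.

Within each class, the empirical law of $(\hat t_j,\sqrt\kappa\,\hat y_j)$ therefore converges in probability to (2). The log-likelihood ratio of (2) is a nonconstant polynomial, so it is continuous and has an atomless law. The AUC thus converges to $\mathcal A(\kappa)$. For $\alpha\le\alpha_c$, the same argument with $\hat t$ alone gives $\mathcal A(0)$.

**Exact recovery.** Now $d/B\to\infty$. In a basis of the range of $Q^\circ$ that starts with $k$,
$$S^\circ=\frac1d\begin{pmatrix}(1-b_B)|x|^2&\sqrt{1-b_B}\,(Nx)^\top\\ \sqrt{1-b_B}\,Nx&NN^\top\end{pmatrix},$$
where the vector $x$ and the matrix $N$ are independent and standard Gaussian. This is within $o_P(1)$ of $\operatorname{diag}(1-b,I)$, so the spectral gap tends to $b$ and Davis–Kahan applies as before. Since $|Nx|^2=(1+o_P(1))Bd$, the lower block of the eigenvector equation gives
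$$1-\omega_B^2=(1+o_P(1))\frac{(1-b)B}{b^2d}.$$
Using $pqr(1-b)/b^2=1/J$ and $|\Pi_iu|^2=n_i/B+o_P(1)$, we get
$$\frac{|\Pi_i(\hat y-y)|}{\sqrt{n_i}}\le(1+o_P(1))\sqrt{\frac B{Jd}}+O_P(B^{-1/4}).$$
The remaining component of $\hat y-y$ is an $o_P(1)$ multiple of $y-p\mathbf 1$.

To bound individual coordinates, we use a symmetry of the actual algorithm. Given $y$, left multiplication by an orthogonal transformation of $V_i$, extended by the identity, preserves the law of $G$. It fixes $\Delta$, $\hat v_0$ and $\hat v_1$, and it preserves the conditional law of the noise. Hence $\Pi_i(\hat y-y)$ has a uniformly random direction in $V_i$. A uniform unit vector in $V_i$ has supremum norm at most $(1+o_P(1))\sqrt{2\log B/n_i}$. Therefore
$$\|\hat y-y\|_\infty\le\sqrt{\frac{2B\log B}{Jd}}+o_P(1)\le\sqrt{\frac2{8+\varepsilon}}+o_P(1).$$
This is below $1/2$ with probability tending to one.

**Signs.** In each case above, the correctly oriented vector $\sqrt B\,e$, and $\sqrt B\,a$ when it is used, has a limiting empirical law known to the adversary. That law is a mixture of two Gaussians with distinct nonzero means and unequal weights $p,q$. Finite Gaussian mixtures are identifiable, so it differs from its reflection. Choosing the sign whose empirical law is closer in the Lévy metric is correct with probability tending to one. ∎

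### A.5 Proof of Theorems 1(b) and 2(b)

We work with frozen Marvell and drop the mark $\circ$ from its noise. Give the adversary $t=y+\xi$ as well. Since
$$\tilde G=(\mathbf 1-t)\bar g_0^\top+t\bar g_1^\top+\Pi G+E,$$
the columns of $\tilde G$ given $(y,t)$ are independent with law $\mathcal N(0,\Sigma_y)$, where
$$\Sigma_y=\Sigma_*-\frac{v_1}{n_1}yy^\top-\frac{v_0}{n_0}(\mathbf 1-y)(\mathbf 1-y)^\top,$$
$$\Sigma_*=I+\Big(\frac\rho2+\frac{v_0}{n_0}\Big)(\mathbf 1-t)(\mathbf 1-t)^\top+\Big(\frac\rho2+\frac{v_1}{n_1}\Big)tt^\top.$$

Split $\mathbb R^B$ into $\operatorname{span}(\mathbf 1,t)$ and its complement, which is the range of $Q^\circ$. The first diagonal block of $\Sigma_y$ has both eigenvalues of order $B$. The off-diagonal block is bounded. The second diagonal block is $Q^\circ-\beta Q^\circ cc^\top Q^\circ$, whose eigenvalues are at least $1-b-o_P(1)$. Block inversion gives
$$\Sigma_y^{-1}=(Q^\circ-\beta Q^\circ cc^\top Q^\circ)^++O_P(1/B),\qquad\Sigma_*^{-1}=Q^\circ+O_P(1/B),\tag{6}$$
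where $+$ denotes the pseudoinverse.

For a positive $i$ and a negative $j$, let $y'$ be $y$ with these two labels exchanged. Let $L_{ij}$ be the log-likelihood ratio of $\tilde G$ given $t$, for $y'$ against $y$.

**Lemma 3.** *Let $\liminf d/B>0$ and $d=O(B\log B)$, and put $\kappa_B=Jd/B$. Under the true labels $y$, there is $\zeta\sim\mathcal N(0,I_B)$ independent of $(y,t)$ such that*
$$L_{ij}=(1+o_P(1))\sqrt{\kappa_B}\,(\zeta_i-\zeta_j)-(1+o_P(1))\kappa_B+\varrho_{ij}.$$
*The $o_P(1)$ terms are uniform over pairs. The remainder $\varrho_{ij}$ is $o_P(1)$ for a fixed pair and $O_P(\sqrt{\log B})$ uniformly.*

*Proof.* Put $f=y-y'$ and $h=v_1y/n_1-v_0(\mathbf 1-y)/n_0$. Then
$$\Sigma_{y'}-\Sigma_y=hf^\top+fh^\top-\frac\beta{Bpq}ff^\top.$$
We have $|h|=O(B^{-1/2})$ and $Hh=\beta c/\sqrt{Bpq}$. By (6), the vector $\tilde h=\Sigma_y^{-1/2}h$ satisfies
$$|\tilde h|^2=(1+o_P(1))\frac{\beta^2}{Bpq}\cdot\frac r{1-b}=(1+o_P(1))\frac JB.$$

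Let $\mathcal L=\operatorname{span}(\mathbf 1,y,t)$. The matrix $\Sigma_y$ is the identity on $\mathcal L^\perp$, and $\tilde h\in\mathcal L$. Unit vectors in $\mathcal L$ have supremum norm $O_P(\sqrt{\log B/B})$, uniformly. Hence, uniformly over pairs, $\tilde f=\Sigma_y^{-1/2}f$ has $|\tilde f|^2=2+o_P(1)$ and $\tilde f\cdot\tilde h=o_P(B^{-1/2})$.

It follows that $T=\Sigma_y^{-1/2}(\Sigma_{y'}-\Sigma_y)\Sigma_y^{-1/2}$ has rank at most two and $\operatorname{tr}T^2=(4+o_P(1))J/B$.

Let $N=\Sigma_y^{-1/2}\tilde G$, which is standard Gaussian and independent of $(y,t)$. Put $W=NN^\top-dI$. Expanding the Gaussian densities,
$$L_{ij}=\tfrac12\operatorname{tr}(TW)-\tfrac12\operatorname{tr}\big(T^2(I+T)^{-1}W\big)-\tfrac d4\operatorname{tr}T^2+O(d\|T\|^3).$$
Therefore
$$L_{ij}=f^\top\Sigma_y^{-1/2}W\tilde h-(1+o_P(1))\kappa_B+\operatorname{tr}(K_{ij}W)+o_P(1).$$
Here $K_{ij}$ is determined by $(y,t)$ and the pair, has bounded rank, and has norm $O_P(1/B)$ uniformly. For a fixed pair, $\operatorname{tr}(K_{ij}W)=O_P(\sqrt d/B)=o_P(1)$. Uniformly over pairs, it is $O_P(\|W\|/B)=O_P(\sqrt{\log B})$.

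Finally, let $u=\tilde h/|\tilde h|$ and $x=N^\top u$. Conditioning on $x$ shows that
$$Wu=(|x|^2-d)u+|x|(I-uu^\top)\zeta$$
for an independent standard Gaussian vector $\zeta$. So $\Sigma_y^{-1/2}W\tilde h$ equals $|\tilde h||x|\,\zeta$ plus a vector in $\mathcal L$ of norm $O_P(\sqrt{d/B})$. The latter has supremum norm $o_P(1)$. Since $|\tilde h||x|=(1+o_P(1))\sqrt{\kappa_B}$, the lemma follows. ∎

**Leak AUC.** Choose a random positive and a random negative. Reveal the unordered pair and all other labels. The two assignments to the pair are then equally likely, and comparing the two scores is a test between them. So the batch leak AUC is at most the optimal success probability,
$$\tfrac12+\tfrac12\,\mathbb E\big(1-\exp\Lambda\big)_+,\tag{7}$$
where $\Lambda$ is the log-likelihood ratio of $(t,\tilde G)$ for $y'$ against $y$.

Now $\Lambda$ is $L_{ij}$ plus the log-likelihood ratio of $(t_i,t_j)$. By Lemma 3, $L_{ij}$ converges in law to $\mathcal N(-J\alpha,2J\alpha)$, independently of $(t_i,t_j)$. The limit of $\Lambda$ is thus the log-likelihood ratio for deciding which of two observations of (2), with $\kappa=J\alpha$, is the positive one. The optimal test picks the observation with the larger likelihood ratio, and it succeeds with probability $\mathcal A(J\alpha)$. The integrand in (7) is bounded and continuous, so (7) converges to this value.

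**Exact recovery.** Deleting columns gives the frozen model of smaller dimension. We may therefore assume $\kappa_B=(8-\varepsilon+o(1))\log B$.

Among examples with $|\xi_k|\le1$, choose the positive $i$ with the largest $\zeta_i$ and the negative $j$ with the smallest $\zeta_j$. Each choice ranges over order $B$ examples, so $\zeta_i-\zeta_j=(1+o_P(1))\sqrt{8\log B}$. The log-likelihood ratio of $(t_i,t_j)$ is bounded, while
$$L_{ij}=\Big(\sqrt{8(8-\varepsilon)}-(8-\varepsilon)+o_P(1)\Big)\log B\to\infty.$$
With probability tending to one, $y$ is therefore not a posterior mode. A posterior mode maximizes the probability of exact recovery, so every attack fails with probability tending to one. ∎

### A.6 Proof of Theorem 3

Here $\beta=1$ and $\bar s=s$. Put $\ell=1-r=pq/(s+pq)$.

**(a)** For each label vector $y'$ with $n_1$ ones, define $c'$ in the same way as $c$. Call $y'$ *admissible* if $|e\cdot c'|\le2\sqrt\ell$. The attack returns an admissible $y'$ minimizing $c'^\top QMQc'$. By Lemma 2, $y$ is admissible with probability tending to one, and the objective is uniformly within $o_P(1)$ of $c'^\top S^\circ c'$.

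Given $(y,\xi^\circ,\gamma)$, the latter has the law of $\varphi(c')\chi^2_{d-1}/d$, where
$$\varphi(c')=|Q^\circ c'|^2-(c^\top Q^\circ c')^2.$$
For the true labels, $\varphi(c)=r-r^2+o_P(1)\le\ell+o_P(1)$. For admissible labels, uniformly,
$$\varphi(c')\ge1-4\ell-(|c\cdot c'|+2\ell)^2-o_P(1)\ge1-(c\cdot c')^2-12\ell-o_P(1).$$

Let $x=\exp(-2-2\,\mathrm{Ent}(p)/\alpha)$. Chernoff's bound gives $\Pr(\chi_k^2\le xk)\le\exp\big(\frac k2(1+\log x)\big)$. There are at most $\exp(B\,\mathrm{Ent}(p))$ candidates. By a union bound, all their chi-square variables exceed $x(d-1)$ with probability tending to one. Comparing the minimizer with the true labels gives
$$1-(c\cdot c')^2\le\ell\,(12+1/x)+o_P(1).$$
Under the hypothesis, $1/x=O(s^{2/(2+\varepsilon)})$ and $\ell\le1/s$, so $\ell(12+1/x)\to0$ as $s\to\infty$.

The fraction of wrong labels is $2pq(1-c\cdot c')$. Since $c\cdot c'\ge-p/q>-1$, the correlation must be close to $+1$. This proves (a).

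**(b)** Let $\mathbb P$ be the law of $(y,t,\tilde G)$ from Appendix A.5. Define a reference law $\mathbb P_*$ as follows: $t\sim\mathcal N(0,s_0I)$, the columns of $\tilde G$ given $t$ are independent $\mathcal N(0,\Sigma_*)$, and $y$ is uniform and independent of both.

Under $\mathbb P$, the contribution of $t$ to $B^{-1}\log(d\mathbb P/d\mathbb P_*)$ tends to $p\,\mathrm{KL}(\mathcal N(1,s_1)\,\|\,\mathcal N(0,s_0))\le1/s$.

The matrix $\Sigma_*-\Sigma_y$ is the projection onto $\operatorname{span}(\mathbf 1,c)$. Each column's density ratio is therefore at most $(\det\Sigma_*/\det\Sigma_y)^{1/2}$. By (6), $\det\Sigma_y/\det\Sigma_*\to1-r=\ell$. For large $s$, with $\mathbb P$-probability tending to one,
$$\frac1B\log\frac{d\mathbb P}{d\mathbb P_*}\le\frac1s+\frac\alpha2\log\frac1\ell+o(1)\le\Big(1-\frac\varepsilon3\Big)\mathrm{Ent}(p).$$

Choose $\eta\in(0,1/2)$ with $\mathrm{Ent}(\eta)\le\varepsilon\,\mathrm{Ent}(p)/4$. Under $\mathbb P_*$, any estimate is within Hamming distance $\eta B$ of $y$ with probability at most $\exp\big(B(\mathrm{Ent}(\eta)-\mathrm{Ent}(p)+o(1))\big)$. Changing measure bounds its success probability under $\mathbb P$ by $\exp(-B\varepsilon\,\mathrm{Ent}(p)/12+o(B))+o(1)$. ∎

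### A.7 Proof of Theorem 4

**(a)** The conditional mean of (5) is $\mathbf 1\bar g_0^\top+y\Delta^\top+\Pi G=G$.

**(b)** Let $\Theta=(\bar g_0,\bar g_1,\nu_0,\nu_1)$ and $U_i=\Pi_iG/\|\Pi_iG\|_F$. Given $y$, the matrices $U_0,U_1$ are independent of each other and of $\Theta$. Each $U_i$ is uniform on the unit sphere of $V_i\otimes\mathbb R^d$, so $\chi_iU_i$ is standard Gaussian on that space.

The $i$th summand in (5) equals
$$\nu_i\chi_iU_i+\sqrt{\hat\sigma^2-\nu_i^2}\,\Pi_iN.$$
Given $(y,\xi,\Theta)$, it is isotropic Gaussian on $V_i\otimes\mathbb R^d$ with variance $\hat\sigma^2$. The last term of (5) is isotropic Gaussian with the same variance on the orthogonal complement of these two spaces. The three terms are conditionally independent. Hence
$$\tilde G=\mathbf 1\bar g_0^\top+(y+\xi)\Delta^\top+\hat\sigma\,\Gamma,$$
where $\Gamma$ is a standard Gaussian matrix independent of $(y,\xi,\Theta)$.

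The law of $\Theta$ given $(y,\xi)$ depends only on $n_1$ and the true parameters. This proves the conditional independence. In the test leading to (7), the pair $(y_i+\xi_i,\,y_j+\xi_j)$ is then sufficient, so the success probability is at most $\mathcal A(0)$.

**(c)** Since $\mathbb E[\hat\sigma\Gamma\mid G,y]=\Pi G$,
$$\frac1B\mathbb E\|\tilde G-G\|_F^2=\bar s\,\mathbb E|\Delta|^2+d\Big(\mathbb E\hat\sigma^2-pv_1-qv_0+\frac{v_0+v_1}B\Big).$$
We have $\nu_i^2\to v_i$ in $L^1$, so $\mathbb E\hat\sigma^2\to\sigma^2$. Also $\mathbb E|\Delta|^2=(\rho+O(1/B))d$. By the definition of $\bar s$, the right side is $(s\rho+o(1))d$. ∎
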